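# Captive by Choice: Introductory Offers and Minimax Regret Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider patient firms competing for consumers who minimize maximum regret and allow for prices that move arbitrarily over time. We show that minimax regret forces such a consumer, after suitable histories, to stay with one firm forever whatever it charges.

In a duopoly there is a unique linear rule that attains minimax regret, and it yields the monopoly price in every equilibrium. Across all minimax regret rules, the long run equilibrium prices form the interval $[c+\ell(\delta)(1-c),1]$, where $c$ is marginal cost and $\delta$ is the consumers' discount factor. Here $\ell(\delta)$ is always positive, equals one if and only if $\delta\le 1/2$, and vanishes as $\delta\to1$.

With any number of firms and $\delta\le1/2$ we derive the exact value of minimax regret and find that every equilibrium has the monopoly price.

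JEL Classification: D43, D81, L13, C73.

Keywords: regret, price competition, lock-in, adversarial bandit.

## 1 Introduction

A consumer without a prior still has to decide which prices she considers possible. One might expect that the more she guards against, the harder she is to exploit. In particular, a consumer who knows that a low price today may be followed by a high price tomorrow should be the last to fall for an introductory offer. We ask whether such a consumer can retain the option of leaving a firm. We find that she cannot.

Our market is that of Schlag (2004). Infinitely patient firms sell a homogeneous good. In each round a consumer visits one firm and sees only its price. She chooses her rule to minimize maximum discounted regret. Schlag assumes that prices are constant or drawn independently from fixed distributions, and derives equilibria for selected rules. He finds marginal cost pricing under constant prices. Under random prices he studies two linear rules from Schlag (2003). With three firms and $c<1/4$, the two state confidence rule yields the price $4c$ (his Proposition 2). Non-stationary pricing is left for future work.

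Stationarity matters for this last result. Suppose one firm alternates between the prices 0 and 1. A consumer using the two state confidence rule eventually arrives when the price is 0 and then never leaves. The firm earns $\frac12-c$ instead of $c$. This could be a defect of a rule that was not designed for moving prices. So we let firms price as they wish, and we let consumers minimize maximum regret, relative to the best single firm, over all price processes. We consider all rules that attain minimax regret.

Call a consumer *captive* if she will stay with a firm forever whatever it charges. For any number of firms and any discount factor, every minimax regret rule becomes captive almost surely when prices fluctuate randomly between 0 and 1. The intuition is as follows. After enough good experience at one firm, the only worst cases that still bind are those in which this firm is the best one. Staying adds no regret relative to this firm, however high its later prices. Leaving could add some, and minimax regret has no room for it.

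For a duopoly we obtain a complete description. All minimax regret rules respond identically to the prices 0 and 1, so only one of them is linear. Against this rule each firm can secure almost half of the monopoly profit with an introductory offer, whatever its rival does. Nonlinear rules can support lower prices, and we determine exactly which. Marginal cost is never among them. When $\delta\le1/2$ only the monopoly price remains, and this holds for any number of firms.

The closest market result is due to Braverman et al. (2019). They show that strategic arms facing a low regret bandit algorithm can have an approximate equilibrium in which they collude and leave the learner almost nothing. They point out that this says nothing about the other equilibria. We use a different criterion, exact minimax regret with discounting, and obtain statements about every equilibrium. Our lower bounds on prices involve no collusion or threats. Braverman et al. (2018) use free samples to let a monopolist exploit a particular class of learning algorithms. Low prices followed by high prices are familiar from models with switching costs (Klemperer, 1987), but there are no such costs here. A Bayesian who discounts also settles on one action (Rothschild, 1974), but this does not mean that she would keep it whatever it paid.

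The consumer's problem is the adversarial bandit problem of Auer et al. (2002) with discounting. We study the set of regret vectors that she can guarantee, as Koolen (2013) and Lattimore (2015) do for finite horizons. We use a recursion in the style of Abreu et al. (1990). Kamble et al. (2016) develop such a recursion for discounted regret with full feedback and use it to approximate optimal rules. Equalizing regret across outcomes goes back to Cover (1965), and splitting beliefs to Aumann and Maschler (1995). To our knowledge, the uniqueness and monotonicity of the exactly optimal bandit rule, the necessity of captivity, and the exact value for $n$ actions against arbitrary payoffs are new.

Section 2 presents the model, Section 3 the duopoly and Section 4 the case of more firms. Section 5 concludes. The results on minimax regret are proven in the appendix.

## 2 The Market

There are $n\ge2$ firms with marginal cost $c\in(0,1)$ and finitely many consumers. In each round each firm posts a price in $[0,1]$. This price may be random and may depend on all earlier prices and visits. Simultaneously each consumer visits one firm. She observes only its price $p$, buys one unit and receives the payoff $x=1-p$. A *rule* assigns to each history of her own visits and payoffs a distribution over the firm visited next.

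The payoff of a firm is the lower limit, as the number of rounds grows, of its expected average profit per round and consumer. The *long run price* is the corresponding lower limit of the expected average price paid. It is at least $c$ plus the sum of the firms' payoffs.

Consumers have discount factor $\delta\in(0,1)$. An *environment* specifies the distribution of the payoff vector $x_t\in[0,1]^n$ in each round $t$, given the earlier payoff vectors and the consumer's earlier visits. If $a_t$ is the firm visited in round $t$, her *regret* is

$$(1-\delta)\max_i\,E\sum_{t\ge1}\delta^{t-1}\left(x_{i,t}-x_{a_t,t}\right).$$

For stationary prices this is the regret used by Berry and Fristedt (1985) and Schlag (2004). A rule *attains minimax regret* if it minimizes the supremum of regret over all environments. In an *equilibrium* each consumer uses such a rule and the firms' strategies form a Nash equilibrium given these rules. We do not impose symmetry.

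A rule is *linear* if it replaces each payoff $x$ by a private coin that shows 1 with probability $x$ and 0 otherwise, and then responds only to the coins. The simple reinforcement rule and the two state confidence rule have this form. A consumer is *captive of firm $i$* after a history, including any coins, if from then on her rule visits firm $i$ in every round whatever the prices.

Throughout we write $M=1/(1-\delta)$.

## 3 Equilibrium Analysis

In this section $n=2$.

### 3.1 The Chord Rule

Proposition 6 in the appendix shows that, as long as she has seen only the prices 0 and 1, a consumer who attains minimax regret must follow one particular rule. We call it the *chord rule*, after its construction.

She keeps a state $y\in[-M,M]$ that starts at 0. In state $y$ she visits firm 1 with probability $q(y)$. After visiting firm $k$ she moves to $S_k(y)$ if her payoff is 1 and to $F_k(y)$ if it is 0. The rule treats the two firms symmetrically. The states $M$ and $-M$ are absorbing, with $q(M)=1$ and $q(-M)=0$. In these states she is captive of firm 1 and of firm 2 respectively. On $(-M,M)$ the following holds.

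**(a)** The functions $q,S_k,F_k$ are continuous, $q$ is strictly increasing with values in $(0,1)$, and $S_1,S_2$ are nondecreasing.

**(b)** $F_1(y)<y<S_1(y)$ and $S_2(y)<y<F_2(y)$.

**(c)** $S_1(y)\ge\min\{y/\delta,M\}$, $S_2(y)\le\max\{y/\delta,-M\}$ and $S_1(0)=\min\{1/\delta,M\}$.

Let $L$ be the smallest integer with $\delta^L\le1-\delta$. By (c) the $L$-th iterate satisfies $S_1^L(0)=M$. Define

$$\ell(\delta)=\prod_{t=1}^{L-1}q\left(S_1^t(0)\right).$$

This is the probability that a consumer who starts at a firm charging 0 becomes captive without ever trying its rival. If $\delta\le1/2$ then $\ell(\delta)=1$. If $\delta>1/2$ then $S_1(0)<M$, and hence $2^{1-L}<\ell(\delta)<1$. Proposition 7 shows that $\ell(\delta)\to0$ as $\delta\to1$.

### 3.2 Linear Rules

The only linear rule that attains minimax regret is the chord rule applied to the coins.

**Lemma 1** *Suppose a consumer uses the linear chord rule and firm 1 charges 0 whenever she is not captive. Then, whatever firm 2 does, she almost surely becomes captive. With probability at least $1/2$ she becomes captive of firm 1.*

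**Proof.** The possible moves are $S_1$, $F_2$ and $S_2$. Let $b=-\delta M$. In $(-M,b)$ the move $S_2$ leads to $-M$ by (c). The other two moves raise the state by an amount that is positive and continuous in $y$. So every stay in $(-M,b)$ is finite.

The difference $S_1(y)-y$ is bounded away from zero on $[b,\delta M]$, and $S_1=M$ on $[\delta M,M)$. So for some $N$, any $N$ consecutive visits to firm 1 lead from $[b,M)$ to $M$. These visits have probability at least $q(b)^N$. Hence absorption occurs almost surely.

Let $h(y)$ be the probability of absorption at $M$ from state $y$ when both firms charge 0. By symmetry $h(0)=1/2$. Couple two such processes, started at $y\le y'$, by using the same uniform random variable to decide each visit. By (a) and (b) their order is preserved, so $h$ is nondecreasing. Since

$$h(y)=q(y)h(S_1(y))+(1-q(y))h(S_2(y))$$

and $F_2(y)>S_2(y)$, the value of $h$ at the current state is a bounded submartingale under any behavior of firm 2. So absorption at $M$ has probability at least $h(0)$. ■

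**Proposition 1** *Assume $n=2$ and that consumers use linear rules. For every $\delta\in(0,1)$ an equilibrium exists. In every equilibrium each firm earns $(1-c)/2$ and the long run price is 1.*

**Proof.** Fix the strategy of firm 2. Let firm 1 charge 0 for $T$ rounds and 1 thereafter. By Lemma 1, the probability that a given consumer is its captive after round $T$ converges to at least $1/2$ as $T\to\infty$. So in equilibrium firm 1 earns at least $(1-c)/2$, and likewise firm 2. The two payoffs sum to at most $1-c$, which proves the second claim.

For existence, let each firm charge 1 if all past prices lie in $\{0,1\}$ and all consumers are captive, and 0 otherwise. This is feasible because the coins are known when prices lie in $\{0,1\}$. By Lemma 1 each firm earns $(1-c)/2$. The lemma also shows that a deviating firm loses each consumer forever with probability at least $1/2$, so it cannot earn more. ■

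### 3.3 General Rules

An interior price gives the consumer some freedom. Proposition 8 shows that for each $p\in(0,1)$ there is a minimax regret rule of the following form, which we call a *release rule with cutoff price $p$*. The consumer follows the chord rule until, while not captive, she sees a price in $(0,1)$. If this happens at firm $k$, we say that $k$ *releases* her. After finitely many further rounds she returns to $k$. She stays there as long as its price is at most $p$, and otherwise moves to the other firm forever.

**Proposition 2** *Assume $n=2$. The set of long run prices that arise in equilibrium is*

$$\left[\,c+\ell(\delta)(1-c),\ 1\,\right].$$

*In particular, marginal cost pricing never arises, and every equilibrium has the monopoly price if and only if $\delta\le1/2$.*

**Proof.** A firm that charges 0 for $L$ rounds and 1 thereafter earns at least $\ell(\delta)(1-c)/2$. This holds for all minimax regret rules and all strategies of the rival, since the consumers counted never visit the rival. The lower bound follows. The price 1 is covered by Proposition 1.

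Now let $c+\ell(\delta)(1-c)\le p<1$. Let both firms always charge $p$ and let consumers use a release rule with cutoff $p$. Each firm earns $(p-c)/2$.

Consider a deviation by firm 1. Fix one consumer and condition on all randomization by firm 1 and by the other consumers. The prices of firm 1 then form a fixed sequence for as long as she has visited only firm 1. If she visits firm 2 before firm 1 has released her, she ends up at firm 2 forever. There are two cases.

If the sequence releases her, firm 1 earns at most $p-c$ from her in the long run. It earns anything only if she starts at firm 1, which has probability $1/2$.

If the sequence never releases her, firm 1 earns at most $1-c$ from her. It earns anything only if she visits it in every round. By (a) and (b) her state after $t$ such visits is at most $S_1^t(0)$, so this event has probability at most $\ell(\delta)/2$.

In both cases the expected upper limit of average profit is at most $(p-c)/2$. By Fatou's lemma the deviation is not profitable. ■

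## 4 More Firms

Now let $n$ be arbitrary. Proposition 9 shows that every minimax regret rule has the following property when $\delta\le1/2$. If the first firm visited charges 0 in the first $n-1$ rounds, then the consumer never leaves it.

**Proposition 3** *Assume $\delta\le1/2$. For any $n$ and any minimax regret rules, it is an equilibrium for all firms to charge 0 in the first $n-1$ rounds and 1 thereafter. In every equilibrium the long run price is 1.*

**Proof.** Let $s_i$ be the expected share of consumers who start at firm $i$. The stated prices secure these consumers, and hence the payoff $s_i(1-c)$, whatever the other firms do. These payoffs sum to $1-c$, which is the most that the firms can earn together. Both claims follow. ■

For any discount factor, stationary competition of the kind generated by the two state confidence rule disappears.

**Proposition 4** *Assume that consumers use linear rules. For no $n$ and $\delta$ is there an equilibrium in which all firms draw their prices independently from a fixed distribution with mean $\bar p<1$.*

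**Proof.** If $\bar p=0$ then some firm makes a loss, which it can avoid by charging 1. Otherwise both values of each coin have fixed positive probabilities. By Proposition 5 each consumer almost surely becomes captive. Some firm obtains an expected share $s>0$ and earns $s(\bar p-c)$. By switching to the price 1 after sufficiently many rounds it secures almost $s(1-c)$. ■

## 5 Conclusion

Guarding optimally against moving prices is what exposes a consumer to an introductory offer. Since she discounts, it would be unsurprising if minimax regret merely permitted poor behavior in the distant future. We find that it requires captivity. A rule that never gives up the option of leaving has strictly higher maximum regret.

The results concern exact minimax regret relative to the best single firm at the posted prices, and they retain the infinitely patient firms of Schlag (2004). Two questions remain open for $\delta>1/2$. We have not determined the set of equilibrium prices when $n\ge3$. Nor have we treated consumers who rule out that prices react to their own visits. For $\delta\le1/2$, Proposition 9 shows that this last restriction makes no difference.

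## A Choosing a Rule

### A.1 Minimax Regret

For a rule $f$ let

$$R_i(f)=\sup E\sum_{t\ge1}\delta^{t-1}(x_{i,t}-x_{a_t,t})\in[0,M],$$

where the supremum is over environments. The maximum regret of $f$ is $(1-\delta)\max_iR_i(f)$. Let $q_k$ be the probability of first visiting firm $k$, and let $f^{kx}$ be the continuation rule after receiving payoff $x$ there. Since the environment can react to the visit,

$$R_i(f)=\sup_{x\in[0,1]^n}\sum_kq_k\left[x_i-x_k+\delta R_i(f^{kx_k})\right].\tag{1}$$

Suppose $R_j(f)=0$. Taking $x$ to be the unit vector $e_j$ shows that $q_j=1$. Taking equal payoffs shows that $R_j(f^{jx})=0$ for all $x\in[0,1]$. Hence **$R_j(f)=0$ if and only if the consumer is captive of firm $j$**. In this case $R_i(f)=M$ for all $i\ne j$.

Let $G$ be the set of vectors $R$ with $R\ge R(f)$ for some $f$, and let $G_0=G\cap[0,M]^n$. The set $G$ is symmetric. It is convex because the consumer can randomize between rules.

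It is also closed. A linear rule has the same regret vector against all environments as against those with payoffs in $\{0,1\}$, because the environment could toss the coins itself. So $G$ is generated by rules on binary histories facing binary environments. These rules form a compact set in the product topology, and discounting makes $R$ continuous on it.

For $\lambda\in\mathbb R_+^n$ let $|\lambda|=\sum_i\lambda_i$ and $v(\lambda)=\min_{R\in G}\lambda\cdot R$. The function $v$ is continuous, positively homogeneous and superadditive. A probability vector $\pi$ is called a *belief*. It *supports* $R\in G$ if $\pi\cdot R=v(\pi)$. Let $V=\min_f\max_iR_i(f)$. By symmetry and convexity the uniform belief supports $(V,\dots,V)$. So $f$ attains minimax regret if and only if $R(f)=(V,\dots,V)$.

A *plan* $(q,W)$ consists of a probability vector $q$ and points $W^{kx}\in G_0$ for $k\le n$ and $x\in\{0,1\}$. With $d_k=e_k-q_k(1,\dots,1)$, its *bound* is

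$$B(q,W)=\sum_k\max\left\{\delta q_kW^{k0},\ d_k+\delta q_kW^{k1}\right\},\tag{2}$$

where maxima are taken coordinatewise. By (1), the plan of a rule $f$, given by $W^{kx}=R(f^{kx})$, satisfies $B(q,W)\le R(f)$. Conversely $B(q,W)\in G_0$ for every plan. To see this, use $q$, toss the coin and continue with a rule that guarantees $W^{kx}$.

When $q_k>0$, define $Z^{k0}$ and $Z^{k1}$ by writing the $k$-th term of (2) as

$$\delta q_kZ^{k0}=d_k+\delta q_kZ^{k1}.\tag{3}$$

Then $Z^{kx}\ge W^{kx}$, so $Z^{kx}\in G$.

A plan is *optimal* for $\pi$ if $\pi$ supports its bound. A *split* of $\pi$ is a family of nonnegative vectors with $\lambda^{k0}+\lambda^{k1}=\pi$ for each $k$. It is *least favorable* if, with $C=\sum_j\lambda_j^{j1}$,

$$J_k:=C-|\lambda^{k1}|+\delta v(\lambda^{k0})+\delta v(\lambda^{k1})\ge v(\pi)\quad\text{for all }k.\tag{4}$$

**Lemma 2** *Every belief $\pi$ has a least favorable split. Assume $v(\pi)>0$, and take any such split and any plan that is optimal for $\pi$.*

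*(i) If $q_k>0$, then $\lambda^{kx}\ne0$ and $\lambda^{kx}\cdot Z^{kx}=\lambda^{kx}\cdot W^{kx}=v(\lambda^{kx})$ for $x=0,1$.*

*(ii) If $q_k>0$ and $\lambda^{k1}$ is proportional to $\pi$, then $q_k=\pi_k$.*

*(iii) For some $k$ with $q_k>0$, $\lambda^{k1}$ is not proportional to $\pi$.*

**Proof.** Let $J=\sum_{k,x}\lambda^{kx}\cdot(xd_k+\delta q_kW^{kx})$. Its maximum over splits is $\pi\cdot B(q,W)$, whose minimum over plans is $v(\pi)$. The function $J$ is affine in the split and affine in $(q,(q_kW^{kx}))$. Both range over compact convex sets. By the minimax theorem some split gives $J\ge v(\pi)$ for all plans, which is (4).

For an optimal plan,

$$v(\pi)=\pi\cdot B(q,W)\ge J\ge\sum_kq_kJ_k\ge v(\pi).$$

So equality holds throughout. When $q_k>0$ this gives the equalities in (i), and also $J_k=v(\pi)$.

If $\lambda^{k0}=0$ then $J_k=C-1+\delta v(\pi)<v(\pi)$, as $C\le1$. If $\lambda^{k1}=0$ and $q_k>0$, then $C=(1-\delta)v(\pi)>0$. So some $\lambda^{j1}\ne0$, and $J_j\le C-|\lambda^{j1}|+\delta v(\pi)<v(\pi)$. Both cases contradict (4), which proves (i).

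Under the hypothesis of (ii), $\pi$ supports both $Z^{k0}$ and $Z^{k1}$. Then (3) gives $0=\pi\cdot d_k=\pi_k-q_k$.

If (iii) failed, then (ii) would give $q=\pi$. So $\lambda^{k1}\cdot d_k=0$ for all $k$, and $v(\pi)=J=\delta v(\pi)$, which is impossible. ■

### A.2 Captivity

**Proposition 5** *For each $n$ and $\delta$ there is an $N$ with the following property. Suppose payoffs lie in $\{0,1\}$ and, given the past and the firm visited, each value has probability at least $\gamma>0$. Then a consumer who attains minimax regret is captive after $mN$ rounds with probability at least $1-(1-\gamma^N/4)^m$.*

**Proof.** Call $f$ *tight* if some belief $\pi$ supports $R(f)$. Its plan is then optimal for $\pi$. If $v(\pi)=0$ the consumer is captive. Otherwise, by Lemma 2(i), $f^{kx}$ is tight with belief $\lambda^{kx}/|\lambda^{kx}|$ whenever $q_k>0$. Minimax regret rules are tight. So it suffices to show that a tight rule becomes captive within $N$ rounds with probability at least $\gamma^N/4$.

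First suppose that $0<v(\pi)<\varepsilon$, where $\varepsilon\le1/(2n)$. Let $j$ maximize $\pi_j$, so that $R_j(f)<n\varepsilon$. All terms of (2) are nonnegative. So $1-q_j<n\varepsilon\le1/2$ and $W_j^{j0}<2n\varepsilon/\delta$.

The set $G_0$ is compact, and $R_j=0$ implies $R_i=M$ for $i\neq j$ on $G_0$. We can therefore fix $\varepsilon$, depending only on $n$ and $\delta$, so small that $W_i^{j0}>M-1/\delta$ for all $i\ne j$. By (3),

$$Z_i^{j1}=Z_i^{j0}+1/\delta>M\ge W_i^{j1}\quad\text{for } i\ne j.$$

Lemma 2(i) now implies that $\lambda^{j1}$ is a positive multiple of $e_j$, and so $W_j^{j1}=v(e_j)=0$. Thus a single payoff of 1 at firm $j$ makes her captive. This has probability at least $\gamma/2$.

Next consider all triples consisting of a belief with $v(\pi)\ge\varepsilon$, an optimal plan and a least favorable split. They form a compact set. On this set the continuous function

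$$\sum_{k,x}q_k\left\|\lambda^{kx}-|\lambda^{kx}|\pi\right\|_2$$

is positive by Lemma 2(iii), and hence at least some $\kappa>0$.

Run a tight rule in the auxiliary process in which firm $k$ pays $x$ with probability $|\lambda^{kx}|$ and the belief then moves to $\lambda^{kx}/|\lambda^{kx}|$. The belief is a martingale of norm at most 1. While $v(\pi)\ge\varepsilon$, its expected squared increment is at least $\kappa^2$. So the expected time until $v(\pi)<\varepsilon$ is at most $1/\kappa^2$. With probability at least $1/2$ this time is at most $N-1:=\lceil2/\kappa^2\rceil$.

Each history of length at most $N-1$ has true probability at least $\gamma^{N-1}$ times its auxiliary probability. Combining this with the first case proves the claim. ■

### A.3 The Chord Rule

Let $n=2$. We write $q$ for $q_1$ and identify the belief $(\beta,1-\beta)$ with $\beta$. The boundary of $G$ consists of the points

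$$\Gamma(y)=(\varphi(y)-y,\ \varphi(y)),\qquad\text{where }\varphi(y)=\min\{r:(r-y,r)\in G\},\quad y\in\mathbb R.$$

The function $\varphi$ is convex and satisfies $\varphi(y)-\varphi(-y)=y$. Moreover $\varphi(y)\ge\max\{y,0\}$, with equality exactly when $|y|\ge M$.

The belief $\beta$ supports $\Gamma(y)$ if and only if $\beta$ lies in the subdifferential $\partial\varphi(y)$. Let $I(\beta)$ be the closed interval of such $y$. For $|y|<M$ we have $\partial\varphi(y)\subset(0,1)$, so $\Gamma(y)$ is a minimal point of $G$. Any rule that guarantees $\Gamma(y)$ therefore has a plan with bound exactly $\Gamma(y)$. We call any plan with this bound a *plan for $y$*.

We use the following consequence of convexity.

**(∗)** For $a>0$, the difference $\varphi(z+a)-\varphi(z)$ is nondecreasing in $z$. It takes the same value at $z<z'$ only if $\varphi$ is affine on $[z,z'+a]$.

**Proposition 6** *For each $|y|<M$ there is exactly one plan for $y$. It has $0<q<1$, and there are numbers $u,w$ such that*

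$$\Gamma(y)=\delta\left(q\Gamma(u)+(1-q)\Gamma(w)\right),\qquad\text{and hence}\qquad y=\delta\left(qu+(1-q)w\right).\tag{5}$$

*On each of the intervals*

$$A_1=\left[u-\frac1{\delta q},\ u\right],\qquad A_2=\left[w,\ w+\frac1{\delta(1-q)}\right]$$

*the function $\varphi$ has mean slope $q$ and is not affine.*

*Let $q(y)=q$. Let $F_1(y)\le S_1(y)$ be the endpoints of $A_1$ and $S_2(y)\le F_2(y)$ those of $A_2$, truncated to $[-M,M]$. Then $W^{k1}=\Gamma(S_k(y))$ and $W^{k0}=\Gamma(F_k(y))$, and properties (a)–(c) of Section 3.1 hold. Every minimax regret rule follows the resulting chord rule on the binary histories that it can reach.*

**Proof.** *Step 1: $I(\beta)\subset(-M,M)$ for $0<\beta<1$.* By symmetry it suffices to show that $\beta$ does not support $(0,M)$. If it did, then

$$\sigma=\sup\{s/r:(r,M-s)\in G_0,\ r>0\}$$

would be finite. Choose such a point with $s/r>\sigma-1$. By mixing it with $(0,M)$ we may assume $\delta s\le1$. Consider the plan with $q=1/(1+\delta r)$, $W^{10}=(r,M-s)$ and all other $W^{kx}=(0,M)$. By (2) its bound is $(\delta qr,\ M-\delta q(r+s))$. This point has ratio $1+s/r>\sigma$, a contradiction.

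*Step 2: the two chords.* Take a plan for $y$ and $\beta\in\partial\varphi(y)$. If $q=1$, then (2) gives $\Gamma(y)\ge\delta W^{10}+(1-\delta)(0,M)$. So $\beta$ supports $(0,M)$, contrary to Step 1. Similarly $q\ne0$.

By Lemma 2(i) all four points $Z^{kx}$ lie on the boundary of $G$. Write $Z^{11}=\Gamma(u)$ and $Z^{21}=\Gamma(w)$. Since $d_1=-d_2=(1-q,-q)$, equations (2) and (3) give (5). Equation (3) also shows that $Z^{k0}$ and $Z^{k1}$ are the values of $\Gamma$ at the endpoints of $A_k$, and that both mean slopes equal $q$. Finally, $W^{kx}\le Z^{kx}$ and $W^{kx}\in G_0$. So $W^{kx}$ is the value of $\Gamma$ at the truncated endpoint.

*Step 3: each $A_k$ contains $I(\beta)$ for every $\beta\in\partial\varphi(y)$, and has $y$ in its interior.* Fix a least favorable split of $\pi=(\beta,1-\beta)$. Lemma 2 applies, with this same split, to every plan for every point of $I(\beta)$.

Suppose $\lambda^{k1}$ is proportional to $\pi$ for some $k$. Then all these plans have $q=\beta$ and $A_k\subset I(\beta)$. So the length $D$ of $I(\beta)$ is positive. By (∗), two distinct intervals of equal length and mean slope $\beta$ both lie in $I(\beta)$. So $u$ and $w$ each vary by at most $D$ across these plans. Then (5) gives $D\le\delta D$, a contradiction.

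Hence, for each $k$, the beliefs $\lambda^{k0}/|\lambda^{k0}|$ and $\lambda^{k1}/|\lambda^{k1}|$ lie strictly on opposite sides of $\beta$. They are subgradients of $\varphi$ at the endpoints of $A_k$, so $A_k\supset I(\beta)$. Taking $\beta$ to be the largest and then the smallest element of $\partial\varphi(y)$ shows that $y$ is interior to $A_k$. In particular $w<y<u$, and (b) holds.

*Step 4: if plans for $y$ and $y'$ have $q<q'$, then $u\le u'$, $w\le w'$ and $y<y'$.* The function $\varphi$ rises by exactly $1/\delta$ over both $A_1$ and $A_1'$, and $A_1'$ is shorter. If $u'<u$, then $A_1'$ is obtained by shifting $A_1$ to the left and shortening it. Neither operation increases the rise. If the shift preserves the rise, then by (∗) $\varphi$ has constant slope $q>0$ on the shifted interval, so the shortening strictly reduces it. This is a contradiction, and so $u\le u'$. Exchanging the firms gives $w\le w'$. By (5),

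$$y'-y=\delta\left[q'(u'-u)+(1-q')(w'-w)+(q'-q)(u-w)\right]>0.$$

*Step 5: $\varphi$ is not affine on $A_k$.* By symmetry consider $A_1$. If $\varphi$ is affine there, then $q\in\partial\varphi(y)$ and $A_1\subset I(q)$. So $A_1=I(q)$ by Step 3, and $|u|<M$ by Step 1. By Step 3, the first interval of a plan for $u$ contains $I(q)$ and has $u$ in its interior. It is therefore longer than $A_1$, so this plan has $q'<q$. Step 4 then gives $u<y$, a contradiction.

*Step 6: conclusion.* By (∗) and Step 5, $q$ determines both intervals, and hence $y$ and the whole plan. Together with Step 4 this gives uniqueness and the monotonicity in (a). The equation $B(q,W)=\Gamma(y)$ is continuous and plans form a compact set, so uniqueness implies continuity. Uniqueness also implies symmetry between the firms.

From (5) and $w<u$ we obtain $w<y/\delta<u$. At $y=0$ we have $q=1/2$. The interval $[-1/\delta,1/\delta]$ has the required length and mean slope, so it equals $A_1$ by (∗) and Step 5. This proves (c).

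A minimax regret rule has $R(f)=\Gamma(0)$. By induction, after each binary history that it can reach, its continuation has regret vector $\Gamma(y)$, where $y$ is the state of the chord rule. It therefore visits firm 1 with probability $q(y)$. At $y=\pm M$ one coordinate of $\Gamma(y)$ is zero, so the consumer is captive. ■

### A.4 Patient Consumers

We use one published bound (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). There is a rule whose expected undiscounted regret relative to any fixed action over the first $T$ rounds is at most $2\sqrt{Tn\ln n}$, for all $T$ and all environments. Summation by parts then gives $(1-\delta)V\to0$ as $\delta\to1$.

**Proposition 7** *$\ell(\delta)\to0$ as $\delta\to1$.*

**Proof.** Let $\psi(y)=\varphi(y)-y/2-V$. This function is even, convex, nonnegative and $\frac12$-Lipschitz, with $\psi(0)=0$. Its mean slope on $A_1$ and on $A_2$ is $q-\frac12$. By (5),

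$$\psi(y)+(1-\delta)V=\delta\left(q\psi(u)+(1-q)\psi(w)\right).\tag{6}$$

Let $\chi$ be a locally uniform limit of $\psi$ along a sequence $\delta\to1$. Equation (6) at $y=0$ gives $\chi(1)=0$. Suppose that the zero set of $\chi$ is a bounded interval $[-b,b]$, so $b\ge1$. Consider the plans for $y=b$ along the sequence.

They have $q\ge1/2$ and $b<u<b+2/\delta$. By (6), $\psi(u)\to0$, so $u\to b$. The interval $A_1$ has length at least 1 and lies in $[b-2/\delta,u]$, where $\psi$ tends to zero uniformly. So $q\to1/2$, and then $w\to b$ by (5). Thus $A_2$ converges to $[b,b+2]$ while the mean slope of $\psi$ on it tends to zero. This gives $\chi(b+2)=0$, a contradiction.

Hence $\psi\to0$ locally uniformly. For fixed $t$ we have $0\le S_1^t(0)\le2t/\delta$, and the interval $A_1$ at this state has length between 1 and $2/\delta$. So $q(S_1^t(0))\to1/2$ for every $t$, and the claim follows. ■

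### A.5 Release Rules

**Proposition 8** *Assume $n=2$. For each $p\in(0,1)$ some release rule with cutoff price $p$ attains minimax regret.*

**Proof.** Suppose firm $k$ releases the consumer in state $y$ with payoff $x\in(0,1)$. Since $\varphi$ is not affine on $A_k$, the point $P=xZ^{k1}+(1-x)Z^{k0}$ lies in the interior of $G$. So some rule $g$ has $R(g)<P$ in both coordinates.

Changing $g$ after $N$ rounds changes each $R_i(g)$ by at most $2\delta^NM$. For large $N$ the consumer can therefore follow $g$ for $N$ rounds, then behave as described in Section 3.3, and still guarantee $P$. We can take $g$ from a fixed countable family, so these choices can be made measurably.

By (3), $xd_k+\delta q_kP$ equals the $k$-th term of (2). Let $\eta$ be the supremum, over states and coordinates, of the amount by which the regret vector of the release rule started in state $y$ exceeds $\Gamma(y)$. Then (1) gives $\eta\le\delta\max\{\eta,0\}$. So $\eta\le0$, and the rule guarantees $\Gamma(0)$. ■

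### A.6 Any Number of Firms

Consider the following *settling rule*. Try the firms in uniformly random order. After the first payoff $x$ from a firm, stay there forever with probability $x$, and otherwise try the next firm. On reaching the last firm, stay there forever. Let

$$r_n=\sum_{t=1}^{n-1}\delta^{t-1}\frac{n-t}{n},\qquad\text{so that}\qquad(1-\delta)r_n=1-\frac{1-\delta^n}{n(1-\delta)}.$$

For $n=2,3$, the latter is the value that Schlag (2004) obtains under stationary prices.

**Proposition 9** *The value of minimax regret equals $(1-\delta)r_n$ if $\delta\le1/2$ and is strictly larger otherwise. If $\delta\le1/2$, then the settling rule attains it, and under every minimax regret rule a consumer never leaves her first firm if it charges 0 in the first $n-1$ rounds. All of this remains true if environments are restricted to price paths fixed in advance.*

**Proof.** We prove the upper bound for all environments and use only fixed paths for the remaining claims.

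Let $\delta\le1/2$, so that $\delta M\le1$. Suppose the consumer is still searching and $k$ firms, including $i$, are untried. We show by induction that the regret of the settling rule relative to $i$ is at most $r_k$. For $k=1$ it is zero. For $k\ge2$ it is at most the maximum over $x$ of

$$x_i-\frac1k\sum_jx_j+\frac\delta k\left[(1-x_i)M+\sum_{j\ne i}\left(x_jM+(1-x_j)r_{k-1}\right)\right],$$

where the sums run over untried firms. The coefficient of $x_i$ is $(k-1-\delta M)/k\ge0$. The coefficient of any other $x_j$ is $(\delta M-\delta r_{k-1}-1)/k\le0$. So the maximum is $\frac{k-1}k(1+\delta r_{k-1})=r_k$.

Now let $\delta$ be arbitrary. Let $f$ be a rule whose regret, without the factor $1-\delta$, is at most $r_n$ on every path. Let $D_i$ be the path on which firm $i$ always pays 1 and the others pay 0, and draw $i$ uniformly. Until she finds $i$ the consumer sees only zeros. So she is at $i$ in round $t$ with probability at most $t/n$. Averaged over $i$, her regret in the first $n-1$ rounds is therefore at least $r_n$. This proves the lower bound.

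Each path can be continued with zeros at all firms. So the regret of $f$ in the first $n-1$ rounds of $D_i$ equals $r_n$ for every $i$, and all the probability bounds are equalities. In these rounds she therefore visits distinct firms until she finds $i$, and then stays at $i$.

We claim that after $n-1$ rounds of $D_i$ she visits $i$ in every later round, whatever it pays. Fix a round $t\ge n$ and any payoffs of firm $i$ in rounds $n,\dots,t-1$. Give all firms these same payoffs in these rounds. Use $D_i$ again in round $t$, and zeros afterwards. Regret relative to $i$ is then

$$r_n+\delta^{t-1}\Pr(a_t\ne i).$$

So $a_t=i$ almost surely. As this holds for every $t\geq n$, she never observes the later payoffs of other firms, and the claim follows. In particular, a consumer who starts at $i$ and pays 0 for $n-1$ rounds never leaves.

Finally, change $D_i$ so that all firms pay 0 in round $n-1$, and again draw $i$ uniformly. This removes the regret $\delta^{n-2}/n$ of that round. With probability $1/n$ the consumer first visits $i$ in round $n-1$. She has then seen zeros at $n-1$ distinct firms. This history also has positive probability under $D_j$, where $j$ is the remaining firm. By the claim she stays at $j$ forever. Her average regret is therefore at least

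$$r_n+\frac{\delta^{n-2}}n\left(\delta M-1\right).$$

This exceeds $r_n$ when $\delta>1/2$, so no such rule $f$ exists in that case. Minimax regret is attained by the compactness argument of Section A.1, so its value is strictly larger than $(1-\delta)r_n$. ■
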